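\documentclass{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\sv}{\mathsf v}
\newcommand{\sn}{\mathsf n}
\newcommand{\sV}{\mathsf V}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[From optimal visiting to switching mean-field games]{From optimal visiting to switching mean-field games on networks: volume, capacity and the small-target limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

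\begin{document}

\begin{abstract}
We derive a switching mean-field game on a network from an optimal visiting mean-field game in $\R^d$, $d\ge2$, with local congestion. The Lagrangian is convex with growth $a$, and the congestion potential is convex with growth $q$ or imposes a maximal density ($q=\infty$). We first prove that finite-energy equilibria in $\R^d$ exist exactly when some admissible itinerary contains only targets of positive $a'q'$-capacity (for $q=\infty$, if the crowd is dilute enough). We then let the crowd become dilute while the targets, of arbitrary shape, shrink to distinct points. If some itinerary remains accessible, the limits of approximate equilibria are exactly the equilibria of a time-dependent switching game. The local congestion leaves two traces: a cost on the mass staying at a target, governed by its volume, and an explicit toll on the rate of switching, governed by its capacity. The tolls are continuous in time, and they are unique under a monotonicity condition.
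\end{abstract}
\maketitle

\section{Introduction}
In an optimal visiting mean-field game, a continuum of agents has to touch, or spend time on, finitely many targets in $\R^d$ while avoiding the crowd. Bagagiolo and Marzufero \cite{BM} replace this problem by a game without continuous dynamics. The state is a string $p\in\{0,1\}^N$ listing the visited targets. At an instant $t$ an agent decides on its next switch and on the instant $\tau$ at which to perform it. The cost blows up as $\tau\to t$, the model case being $\bar C/(\tau-t)$, and it depends on the masses $\rho_p$ at the nodes. The hypotheses of \cite{BM} are motivated by the problem in $\R^d$, but the two games are not related by a theorem. Indeed, the analysis of the coupled game in $\R^d$ was left open in \cite{BFM}, which treats the single agent and the continuity equation with sinks.

The goal of this paper is to solve the game in $\R^d$ with local congestion, and to determine the network game that it generates. Agents pay a convex Lagrangian $L(v)\sim|v|^a/a$ and a price $F'(\delta m)$, where $m$ is the density of the whole crowd and $\delta$ measures its size. The potential $F$ is convex, with $F'(0)=0$. Either $F(z)\sim z^q/q$ at infinity, or $F$ forbids densities above $1$, and then we set $q=\infty$. Agents also pay a bounded continuous cost $G$ depending on their schedule and on $\rho$, which need not derive from a potential. The relevant exponents are
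\[
\alpha=a'q',\qquad\beta=\alpha',
\]
where primes denote conjugate exponents. Theorem \ref{th:exist} shows that finite-energy equilibria exist if and only if an admissible itinerary consists of targets of positive $\alpha$-capacity, with $\delta$ small if $q=\infty$. No regularity of the targets is required.

Our main result is Theorem \ref{th:main}. Let $\delta\to0$, and let the targets $K_j$ shrink in an arbitrary way to distinct points $x_j$, away from the initial positions. We assume that the initial densities converge weakly and are $o(1/\delta)$. Up to a subsequence, the limits
\[
\omega_j=\lim\frac{|K_j|}{\delta},\qquad\theta_j=\lim\frac{\delta}{\Cp_\alpha(K_j)}
\]
exist in $[0,\infty]$. Targets with $\theta_j=\infty$ become inaccessible, and we assume that some itinerary avoids them. Then the limits of approximate equilibria are exactly the equilibria of the following switching game. Leaving $x_i$ at time $t$ and reaching $x_j$ at time $\tau$ costs
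\begin{equation}\label{eq:intro}
(\tau-t)L\Big(\frac{x_j-x_i}{\tau-t}\Big)+\big(b\,\theta_jJ_j(\tau)\big)^{\beta-1},\qquad b=2^\alpha(a')^{q'-1},
\end{equation}
where $J_j$ is the rate at which the crowd arrives at the target $j$. Staying there costs $F'(M_j/\omega_j)$ per unit time, where $M_j$ is the mass present; staying is impossible if $\omega_j=0$. The cost $G$ is unchanged. For example, in the plane, with $L(v)=|v|^2/2$ and any such $F$ with a maximal density, \eqref{eq:intro} reads
\[
\frac{|x_j-x_i|^2}{2(\tau-t)}+4\theta_jJ_j(\tau).
\]

Thus a cost of the form $\bar C/(\tau-t)$, and a congestion depending on the mass at a target, do follow from the problem in $\R^d$. But there is a second effect, which is absent from \cite{BM}. Targets of critical capacity charge a toll on the \emph{derivative} of the masses, since $J_j=\frac{d}{dt}\sum_{p^j=1}\rho_p$. This toll depends on $L$ and $F$ only through their behavior at infinity, and it can be nonzero only if $\alpha\le d$. It spreads the switching instants continuously, so that the piecewise constant masses of \cite{BM} are ruled out wherever it acts on a visited target. When $q<\infty$, $F>0$ on $]0,\infty[$ and all targets are critical, Theorem \ref{th:profile} also gives the shape of the crowd around them.

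We use the variational and Lagrangian approach to local couplings \cite{BCS,CG,CMS}. Games with an exit set are studied in \cite{MS}, and games posed directly on networks in \cite{BFMP,AMMT}. We are not aware of a previous derivation of a switching game from a game in $\R^d$. The closest limit theorem that we know is due to Gladbach and Kopfer \cite{GK}, who obtain a cost on the flux through a thin membrane from density-constrained optimal transport. Bounds on the flow rate at given points are postulated in \cite{SDG,DSG}, where crossing times also appear as marginals. The duality between traffic intensities and Sobolev energies comes from stationary congested transport \cite{CJS,BrCS} and from the theory of modulus \cite{ADS}. The survival of a capacity at a critical scale is the phenomenon found by Cioranescu and Murat \cite{CM} for perforated domains. Here these stationary tools have to be combined with the choice of orders and instants. We do so by an inequality valid along every single trajectory, and by a construction in which the agents run along the field lines of a capacitary flow.

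The paper is organized as follows. Section \ref{s:game} introduces the game in $\R^d$. In Section \ref{s:flows} we construct flows towards a target and prove the existence criterion. Section \ref{s:net} studies the switching game, and Section \ref{s:limit} the passage to the limit. The appendices contain a minimax lemma and some examples.

\section{The optimal visiting mean-field game in $\R^d$}\label{s:game}
Fix $d\ge2$, $T,\delta>0$, nonempty compact targets $K_1,\dots,K_N\subset\R^d$, and a bounded probability density $m_0$ supported in a compact set $X$.

An \emph{itinerary} is a list $(j_1,\dots,j_n)$, $n\ge0$, of distinct indices. We fix a nonempty family $\cJ$ of admissible itineraries, for instance all the permutations. A \emph{schedule} $s$ is an admissible itinerary together with instants
\[
0=t_0\le\tau_1\le t_1\le\dots\le\tau_n\le t_n\le T.
\]
The agent arrives at the target $j=j_i$ at time $\tau^j:=\tau_i$ and leaves it at time $t^j:=t_i$. Its string $p_s(t)\in\{0,1\}^N$ has $j$-th component $1$ if and only if $j$ is in the itinerary and $\tau^j\le t$. The set $\cS$ of schedules is a finite disjoint union of compact simplices. For a probability $\sigma$ on $X\times\cS$ we set
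\[
\rho^\sigma_p(t)=\sigma\{p_s(t)=p\},\qquad M_j(t)=\sigma\{\tau^j\le t<t^j\},\qquad\nu_j(\cdot)=\sigma\{\tau^j\in\cdot\},
\]
where the last two events include that $j$ is visited. Weak convergence of $\sigma$ implies weak convergence of $\nu_j$. It also implies a.e., hence $L^2$, convergence of $\rho^\sigma$ and $M_j$.

We make the following assumptions.
\begin{itemize}
\item[$(i)$] $L:\R^d\to[0,\infty[$ is convex, $L(0)=0$, and $aL(v)/|v|^a\to1$ as $|v|\to\infty$, for some $a\in\,]1,\infty[$.
\item[$(ii)$] $F:[0,\infty[\,\to[0,\infty]$ is convex and lower semicontinuous, $F(0)=0$, and $F(z)=o(z)$ as $z\to0$. Either $qF(z)/z^q\to1$ as $z\to\infty$ for some $q\in\,]1,\infty[$, or $F$ is finite on $[0,1[$ and infinite on $]1,\infty[$. In the second case $q=\infty$ and $q'=1$.
\item[$(iii)$] $G:\cS\times L^2([0,T],[0,1])^{2^N}\to\R$ is bounded and continuous.
\end{itemize}
Let $F^*(y)=\sup_{z\ge0}\{yz-F(z)\}$ and $H(z)=\sup_v\{z|v|-L(v)\}$. Then $F^*(y)\sim y^{q'}/q'$ and $H(z)\sim z^{a'}/a'$ at $+\infty$. With $b$ as in \eqref{eq:intro}, this gives
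\begin{equation}\label{eq:asym}
F^*(H(z))\sim\frac{(2z)^\alpha}{\alpha b}\qquad(z\to+\infty).
\end{equation}
Moreover, for every $\eta\in\,]0,1[$,
\begin{equation}\label{eq:upper}
L(v)\le(1+\eta)\frac{|v|^a}a+C_\eta,\qquad
F(z)\le\begin{cases}(1+\eta)z^q/q+C_\eta z&\text{if }q<\infty,\\ C_\eta z&\text{if }q=\infty,\ z\le1-\eta.\end{cases}
\end{equation}

A \emph{strategy} is a pair $(\gamma,s)\in C([0,T],\R^d)\times\cS$ with $\gamma(0)\in X$ and $\gamma([\tau_i,t_i])\subset K_{j_i}$ for all $i$. Its action is $A(\gamma)=\int_0^TL(\dot\gamma)\,dt$, with $A=\infty$ outside $W^{1,a}$. A \emph{plan} is a probability $Q$ on the strategies under which $\gamma(0)$ has law $m_0$. We write $\sigma^Q$ for the law of $(\gamma(0),s)$, $\rho^Q$ for $\rho^{\sigma^Q}$, and $m(t,\cdot)$ for the law of $\gamma(t)$. The \emph{energy} of $Q$ is
\[
E(Q)=\int A\,dQ+\frac1\delta\iint F(\delta m)\,dx\,dt,
\]
with $E(Q)=\infty$ if $m$ is not absolutely continuous on $[0,T]\times\R^d$. Finite energy implies $m\in L^q$.

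A \emph{price} is a nonnegative $P\in C_c([0,T]\times\R^d)$. Given $Q$ and $P$, an agent pays
\[
\Psi_P(\gamma,s)=A(\gamma)+\int_0^TP(t,\gamma(t))\,dt+G(s,\rho^Q).
\]
Let $V_P(x)$ be the minimum of $\Psi_P$ over all strategies starting at $x$. The defect
\[
D(Q,P)=\frac1\delta\iint\big[F(\delta m)+F^*(P)-\delta mP\big]\,dx\,dt\ \ge0
\]
vanishes exactly when $P\in\partial F(\delta m)$ a.e.

\begin{definition}\label{d:eq}
A plan $Q$ of finite energy is an \emph{$\eta$-equilibrium} if
\[
\inf_P\Big\{\int\big[\Psi_P(\gamma,s)-V_P(\gamma(0))\big]\,dQ+D(Q,P)\Big\}\le\eta.
\]
It is an \emph{equilibrium} if this holds with $\eta=0$.
\end{definition}
The infimum is needed because $F'(\delta m)$ is only defined almost everywhere, and for $q=\infty$ it includes a pressure. Note that the regret is measured against all strategies.

\begin{proposition}\label{p:var}
A plan $Q$ of finite energy is an $\eta$-equilibrium if and only if it minimizes $Q'\mapsto E(Q')+\int G(s,\rho^Q)\,dQ'$ up to an error $\eta$.
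\end{proposition}
\begin{proof}
The expression in braces equals $E(Q)+\int G\,dQ-\big[\int V_P\,dm_0-\delta^{-1}\iint F^*(P)\big]$. By the duality formula for convex integral functionals \cite{R},
\[
E(Q')+\int G\,dQ'=\sup_P\Big\{\int\Psi_P\,dQ'-\frac1\delta\iint F^*(P)\Big\}.
\]
Each $\Psi_P$ has compact sublevel sets, so Lemma \ref{l:minimax} in Appendix \ref{a:minimax} applies and gives the claim.
\end{proof}

\begin{remark}
Let $q<\infty$ and $F\in C^1$. Differentiating along segments, we see that $Q$ is an equilibrium if and only if it minimizes, among the plans of finite energy, the mean cost computed with the price $F'(\delta m)$. This is the usual Lagrangian notion for local couplings.
\end{remark}

Following \cite{LL}, we call $G$ \emph{monotone} if $\int[G(s,\rho^\sigma)-G(s,\rho^{\sigma'})]\,d(\sigma-\sigma')\ge0$ for all $\sigma,\sigma'$. It is \emph{strictly monotone} if, in addition, equality implies $\rho^\sigma=\rho^{\sigma'}$. An example is $G_0(s)+\int_0^Tf_{p_s(t)}(\rho_{p_s(t)}(t))\,dt$, with $G_0$ continuous and $f_p$ continuous and strictly increasing.

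\begin{proposition}\label{p:fix}
If a plan of finite energy exists, then an equilibrium exists. If $G$ is monotone and $F$ is strictly convex on its domain, all equilibria have the same $m$. If $G$ is strictly monotone, they have the same $\rho$.
\end{proposition}
\begin{proof}
The energy is convex and lower semicontinuous, with compact sublevel sets. Let $E(Q_0)<\infty$. To each $Q$ in the compact convex set $\{E\le E(Q_0)+2\|G\|_\infty\}$ associate the minimizers in Proposition \ref{p:var}. They form a nonempty convex subset of the same set. This map has closed graph, because $Q_k\rightharpoonup Q$ implies $G(\cdot,\rho^{Q_k})\to G(\cdot,\rho^Q)$ uniformly. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

Comparing two equilibria $Q,Q'$ with their midpoint, and adding the two inequalities, gives
\[
E(Q)+E(Q')-2E\Big(\frac{Q+Q'}2\Big)+\frac12\int\big[G(s,\rho^Q)-G(s,\rho^{Q'})\big]\,d(Q-Q')\le0.
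\]
If $G$ is monotone, both the convexity defect and the integral must vanish.
\end{proof}

\section{On the flows towards a target}\label{s:flows}
For a compact set $K$, let
\[
\Cp(K)=\inf\Big\{\|u\|^\alpha_{W^{1,\alpha}}:=\int|\nabla u|^\alpha+|u|^\alpha\ :\ u\in C^1_c(\R^d),\ u\ge1\text{ on }K\Big\}.
\]
Fix $\chi>1$ such that $W^{1,\alpha}$ embeds in $L^{\chi\alpha}$. In particular $|K|\le C\Cp(K)^\chi$. For an open ball $B$, we denote by $\frac12B$ the concentric ball of half the radius.

\subsection{Capacity and random arcs}
\begin{lemma}\label{l:trunc}
Let $K\subset\frac12B$ and $\eta>0$. Let $\tilde u\in C^1(\bar B)$ satisfy $\tilde u\ge1$ on $K$, and put $e=\|\tilde u\|_{W^{1,\alpha}(B)}$. There is $u\in C^1_c(B)$ with $0\le u\le1$, $u=1$ on $K$, and
\[
|\supp u|\le Ce^{\chi\alpha},\qquad\|u\|_{W^{1,\alpha}}\le(1+\eta)\|\nabla\tilde u\|_{L^\alpha(B)}+Ce^\chi,
\]
where $C$ does not depend on $K$ or $\tilde u$.
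\end{lemma}
\begin{proof}
Take $h\in C^1(\R)$ with $0\le h'\le1+\eta$, $h=1$ on $[1,\infty[$, and $h=0$ on $]-\infty,\vartheta]$ for some $\vartheta>0$. Take a cutoff $\zeta\in C_c^1(B,[0,1])$ equal to $1$ on $\frac12B$, and set $u=\zeta h(\tilde u)$. Its support lies in $\{\tilde u\ge\vartheta\}$, whose measure is bounded by the Sobolev inequality. The terms $u$ and $h(\tilde u)\nabla\zeta$ have $L^\alpha$ norm at most $C|\{\tilde u\ge\vartheta\}|^{1/\alpha}$.
\end{proof}

A random rectifiable arc $\xi$ has \emph{intensity} $I$ if $\mathbb E\int_\xi f\,d\ell=\int fI\,dx$ for all Borel $f\ge0$, where $d\ell$ is arc length. Its mean length is $\|I\|_1$. We use Smirnov's decomposition \cite{Sm} in the form of \cite[Section 4.2]{Sa}. Suppose that $\mu_0,\mu_1$ are probabilities on $\bar B$, that $w\in L^1(B,\R^d)$, and that $\int w\cdot\nabla u=\int u\,d(\mu_1-\mu_0)$ for all $u\in C^1(\bar B)$. Then there is a random arc in $\bar B$ with initial law $\mu_0$, final law $\mu_1$ and intensity $I\le|w|$.

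\begin{lemma}\label{l:flow}
Let $B$ have radius $R$, and let $\mu$ be a probability on $\bar B$ such that
\[
\mathcal L(u):=\int u\,d\mu-\frac1{|B|}\int_Bu\le\Lambda\|\nabla u\|_{L^\alpha(B)}\qquad\text{for all }u\in C^1(\bar B).
\]
There is a random arc in $\bar B$ with uniform initial point and final law $\mu$, such that $\|I\|_\beta\le\Lambda$ and $\|I\|_1\le C(d,\alpha)R$.
\end{lemma}
\begin{proof}
Extend $\mathcal L$ to $W^{1,\alpha}(B)$ by density. Let $U$ minimize $\|\nabla U\|_\alpha^\alpha/\alpha-\mathcal L(U)$, normalized to have median $0$, and put $w=|\nabla U|^{\alpha-2}\nabla U$. Then $\int w\cdot\nabla u=\mathcal L(u)$ for all $u$. Taking $u=U$ gives $\|w\|_\beta\le\Lambda$.

It remains to bound $\|w\|_1$. By scaling we may take $R=1$, and we argue as in \cite{BG}. Approximation by smooth functions gives $|\mathcal L(u)|\le2\|u\|_\infty$. Testing with the truncation of $U$ at the levels $\pm k$, we obtain $\int_{\{|U|<k\}}|w|^\beta\le2k$. The Sobolev--Poincar\'e inequality for the same truncation gives $|\{|U|\ge k\}|\le Ck^{-(\alpha-1)\chi}$. Hence
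\[
|\{|w|>y\}|\le2ky^{-\beta}+Ck^{-(\alpha-1)\chi}.
\]
Choose $k=y^\kappa$ with $(\beta-1)/\chi<\kappa<\beta-1$. Since $(\alpha-1)(\beta-1)=1$, both terms are integrable on $[1,\infty[$. So $\|w\|_1\le C$, and Smirnov's decomposition concludes the proof.
\end{proof}

For $K\subset\frac12B$, set
\[
\cp_B(K)=\inf\Big\{\int_B|\nabla u|^\alpha:u\in C^1(\bar B),\ \int_Bu=0,\ u\ge1\text{ on }K\Big\}.
\]
\begin{lemma}\label{l:mu}
If $\Cp(K)>0$, then $\cp_B(K)>0$, and Lemma \ref{l:flow} applies to some probability on $K$ with $\Lambda^\alpha=1/\cp_B(K)$. If $|K|>0$, it also applies to the uniform probability on $K$, with $\Lambda^\alpha=C_B|K|^{-1/\chi}$.
\end{lemma}
\begin{proof}
If $\cp_B(K)=0$, the Poincar\'e inequality and Lemma \ref{l:trunc} give $\Cp(K)=0$. Every $u$ with zero mean and $\|\nabla u\|_\alpha\le1$ satisfies $\min_\mu\int u\,d\mu=\min_Ku\le\cp_B(K)^{-1/\alpha}$, where $\mu$ ranges over the probabilities on $K$. By Sion's minimax theorem, one $\mu$ works for all such $u$. The last claim follows from the H\"older and Sobolev--Poincar\'e inequalities.
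\end{proof}

\subsection{Construction of a plan}\label{s:constr}
Let $(Y,s)$ be random, with $Y$ of law $m_0$. Suppose that, almost surely,
\begin{equation}\label{eq:gaps}
\tau_i-t_{i-1}\ge h\quad\text{for all }i,\qquad t_n\le T-h,
\end{equation}
and fix $\ell\in\,]0,h/4[$. For each visited target $j$, take a random arc $\xi_j$ of bounded length and intensity $I_j$, going from a point $Z_j$ to $K_j$. Take also a bounded random vector $Z_0$. We assume that $(Y,s),Z_0,\xi_1,\dots,\xi_N$ are independent, and that all the $Z_j$, $j\ge0$, have densities at most $\bar D$.

We divide the visits into finitely many \emph{cells} $(j,\Delta,J)$. For each $j$ the intervals $\Delta$ are disjoint, the instants $\tau^j,t^j$ belong to the same $\Delta$, and their laws have densities at most $J$ on $\Delta$. To each cell we assign a finite Borel speed field $\sV(x)>0$ such that $\ell\inf\sV$ is at least the length of $\xi_j$.

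The agent moves as follows.
\begin{itemize}
\item[--] On $[0,\ell]$ its position is $Y+(t/\ell)Z_0$.
\item[--] On $[\tau^j-\ell,\tau^j]$ it waits at $Z_j$ and then runs along $\xi_j$ with speed $\sV$, so as to reach the endpoint at time $\tau^j$. It stays there until $t^j$. On $[t^j,t^j+\ell]$ it runs back with the same speed field and waits at $Z_j$.
\item[--] Between these periods it moves with constant velocity, and after the last one it rests.
\end{itemize}
Write $m=m^{\rm free}+m^{\rm run}+m^{\rm stay}$, where $m^{\rm run}$ counts the agents running along an arc and $m^{\rm stay}$ those staying at its endpoint. The part of $m^{\rm stay}$ due to $j$ is $M_j(t)$ times the final law of $\xi_j$. Moreover
\begin{equation}\label{eq:free}
m^{\rm free}\le\max\{\|m_0\|_\infty,2^d\bar D\}.
\end{equation}
For $t\le\ell$ this follows from the independence of $Y$ and $Z_0$. For $t>\ell$, given $(Y,s)$, a free agent is at a fixed convex combination of at most two of the independent points $Y+Z_0,Z_1,\dots,Z_N$, and one coefficient is at least $1/2$.

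The total running time is at most $2N\ell$. The runs of one cell contribute
\begin{equation}\label{eq:run}
\text{at most }\ \frac{2JI_j}{\sV}\mathbf 1_{\Delta^\ell}(t)\ \text{ to }m^{\rm run},\qquad\text{at most }\ 2J|\Delta|\int I_j\sV^{a-1}\ \text{ to }\mathbb E\int|\dot\gamma|^a,
\end{equation}
where $\Delta^\ell$ is the $\ell$-neighborhood of $\Delta$. Indeed, given the arc, each of its points is crossed on the way in at time $\tau^j$ minus a fixed delay, which is at most $\ell$. This time has density at most $J$, and time along the arc is length divided by $\sV$. The way out is symmetric.

The best speed and density for carrying a flux $y>0$ are
\[
\sv(y)=\big((a')^{q'-1}y\big)^{(\beta-1)(a'-1)},\qquad\sn(y)=y/\sv(y),
\]
with $\sv(0)=\sn(0)=0$. If $q<\infty$, then $y\,\sv^{a-1}=a'\sn^q$. If $q=\infty$, then $\sn\le1$, and we read $\sn^q/q$ as $0$. Since $\frac1a+\frac1{a'q}=\frac1\beta$, in both cases
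\begin{equation}\label{eq:local}
\frac1\delta\int\Big[\frac{y\,\sv(y)^{a-1}}a+\frac{\sn(y)^q}q\Big]dx=\frac{(b\delta)^{\beta-1}J^\beta}\beta\|I\|_\beta^\beta\qquad\text{for }y=2\delta JI(x).
\end{equation}

\begin{theorem}\label{th:exist}
Assume $(i)$--$(iii)$. If an equilibrium exists, then some itinerary in $\cJ$ contains only targets of positive capacity. Conversely, if there is such an itinerary, an equilibrium exists for every $\delta>0$ when $q<\infty$, and for every sufficiently small $\delta>0$ when $q=\infty$.
\end{theorem}
\begin{proof}
Let $E(Q)<\infty$, and let $u\in C^1_c$ satisfy $u\ge1$ on $K_j$. If $\gamma$ meets $K_j$, then
\[
1\le\int_0^T\big(T^{-1}|u(\gamma)|+|\nabla u(\gamma)||\dot\gamma|\big)\,dt.
\]
Integrate with respect to $Q$, and apply H\"older's inequality with the exponents $(a,a')$ and then $(q,q')$. Since $m\in L^q$, we obtain $Q\{\gamma\text{ meets }K_j\}\le C\|u\|_{W^{1,\alpha}}$. Hence targets of zero capacity are almost surely avoided.

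Conversely, let all the agents follow an itinerary of targets of positive capacity. Let their visits be instantaneous, at times uniformly distributed in separated subintervals of $]0,T[$. Lemmas \ref{l:flow} and \ref{l:mu}, in a large ball, provide arcs with $I_j\in L^\beta$. Conditioning on an event of probability at least $1/2$ makes their lengths bounded. Apply the construction with $\sV=\max\{C,\sv(I_j)\}$ and $C$ large. By \eqref{eq:free}--\eqref{eq:local}, the mean action is finite and $m\le C'(1+\sum_j\sn(I_j))$, with compact support. So $m\in L^q$. The energy is then finite, for small $\delta$ if $q=\infty$, and Proposition \ref{p:fix} applies.
\end{proof}

\section{The switching mean-field game on the network}\label{s:net}
From now on $\delta=\delta_\ep$, $K_j=K_j^\ep$ and the initial density $m_0^\ep$ depend on a parameter $\ep$, which tends to $0$ along a sequence. The data $L,F,G,\cJ,X$ are fixed, and the energy is denoted by $E_\ep$. We assume:
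\begin{itemize}
\item[$(iv)$] $\delta\to0$, and $\max_{x\in K_j^\ep}|x-x_j|\to0$ for distinct points $x_1,\dots,x_N\notin X$. Moreover $m_0^\ep\rightharpoonup m_0$ and $\delta\|m_0^\ep\|_\infty\to0$. The limit $m_0$ may be any probability on $X$.
\item[$(v)$] The limits $\omega_j=\lim|K_j^\ep|/\delta$ and $\theta_j=\lim\delta/\Cp(K_j^\ep)$ exist in $[0,\infty]$.
\item[$(vi)$] Some itinerary in $\cJ$ contains no target with $\theta_j=\infty$.
\end{itemize}
Since $|K|\le C\Cp(K)^\chi$, the condition $\theta_j>0$ implies $\omega_j=0$. We call a target \emph{closed} if $\theta_j=\infty$, \emph{wide} if $\omega_j>0$, and \emph{narrow} otherwise. Put
\[
\cT=\{j:0<\theta_j<\infty\},\qquad\cW=\{j:0<\omega_j<\infty\}.
\]
Let $\cS_0\subset\cS$ be the compact set of the schedules that contain no closed target and have $\tau^j=t^j$ at narrow ones. With $x_{j_0}=x$, the travel cost is
\[
c(x,s)=\sum_{i=1}^n(\tau_i-t_{i-1})L\Big(\frac{x_{j_i}-x_{j_{i-1}}}{\tau_i-t_{i-1}}\Big),
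\]
and $c=\infty$ if some $\tau_i=t_{i-1}$. It is continuous with values in $[0,\infty]$. A bound on $c$ gives a positive lower bound on all the differences $\tau_i-t_{i-1}$.

A \emph{switching plan} is a probability $\sigma$ on $X\times\cS_0$ with first marginal $m_0$. Its energy is
\[
E_0(\sigma)=\int c\,d\sigma+\sum_{j\in\cT}\int_0^T\Phi_j(J_j)\,dt+\sum_{j\in\cW}\int_0^T\omega_jF\Big(\frac{M_j}{\omega_j}\Big)dt,\qquad\Phi_j(J)=\frac{(b\theta_j)^{\beta-1}J^\beta}\beta,
\]
where $\nu_j=J_j\,dt$. We set $E_0(\sigma)=\infty$ if some $\nu_j$, $j\in\cT$, has no density, or if $\sigma$ is not concentrated on $X\times\cS_0$.

We fix a \emph{reference schedule}. It is random and independent of $x$, follows an itinerary as in $(vi)$, and has instantaneous visits at times uniformly distributed in separated closed subintervals of $]0,T[$. The corresponding plan has bounded $c$, bounded rates and $M_j=0$.

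Given $\sigma$, the \emph{tolls} are
\[
\lambda_j=\Phi_j'(J_j)=(b\theta_jJ_j)^{\beta-1}\quad(j\in\cT),\qquad\lambda_j=0\quad(j\notin\cT).
\]
Let $\pi=(\pi_j)$ be nonnegative continuous functions on $[0,T]$, with $\pi_j=0$ for $j\notin\cW$. An agent pays
\[
\Psi^0_\pi(x,s)=c(x,s)+\sum_{i=1}^n\Big[\lambda_{j_i}(\tau_i)+\int_{\tau_i}^{t_i}\pi_{j_i}\,dt\Big]+G(s,\rho^\sigma).
\]

\begin{definition}\label{d:sw}
A switching plan $\sigma$ of finite energy is an \emph{equilibrium} if the rates $J_j$, $j\in\cT$, are continuous and
\[
\inf_\pi\Big\{\int\big[\Psi^0_\pi-\min_{\cS_0}\Psi^0_\pi(x,\cdot)\big]d\sigma+\sum_{j\in\cW}\int_0^T\Big[\omega_jF\Big(\frac{M_j}{\omega_j}\Big)+\omega_jF^*(\pi_j)-\pi_jM_j\Big]dt\Big\}=0.
\]
\end{definition}
If $\cW=\emptyset$, this says that almost every agent chooses an optimal schedule. The same holds, with the bounded prices $\pi_j=F'(M_j/\omega_j)$, whenever $F$ is finite and $C^1$ on $[0,1/\omega_j]$ for all $j\in\cW$. This follows by differentiating the functional $\tilde E$ in the proof of Proposition \ref{p:sw}.

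\begin{remark}
Suppose that all targets are narrow, that $\cJ$ consists of the permutations, and that $G=\tilde C(\tau_N)$. Let $V(p,i,t)$ be the value for an agent with string $p$ who is at $x_i$ at time $t$. Then $V((1,\dots,1),i,t)=\tilde C(t)$, and for the other strings
\[
V(p,i,t)=\inf_{\substack{j:\,p^j=0\\ \tau\in]t,T]}}\Big\{(\tau-t)L\Big(\frac{x_j-x_i}{\tau-t}\Big)+\lambda_j(\tau)+V(p+e_j,j,\tau)\Big\}.
\]
This is the dynamic programming equation of \cite{BM}, with two differences. A node has to record the last visited target as well as the string, and the congestion acts through $J_j$. Bounded continuous costs depending on $\rho$ can be included in $G$. A numerator $\bar C$ depending on $\rho$, as allowed in \cite{BM}, is not produced by our limit.
\end{remark}

We call a switching plan \emph{regular} if, for some $h>0$ and $\kappa>1$:
\begin{itemize}
\item[--] \eqref{eq:gaps} holds almost surely;
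\item[--] for narrow $j$, the measure $\nu_j$ has a density which is constant on each of finitely many closed intervals, at mutual distance at least $h$, and vanishes elsewhere;
\item[--] for wide $j$, the laws of $\tau^j$ and $t^j$ have bounded densities, and $\int F(\kappa M_j/\omega_j)\,dt<\infty$ if $j\in\cW$.
\end{itemize}
Regular plans have finite energy.

\begin{lemma}\label{l:reg}
If $E_0(\sigma)<\infty$, there are regular plans $\sigma_k\rightharpoonup\sigma$ with $\limsup E_0(\sigma_k)\le E_0(\sigma)$. The same holds with the terms $\int\Phi_j$ removed from $E_0$.
\end{lemma}
\begin{proof}
First give the reference schedule to the agents with $c>k$. As $k\to\infty$, the travel cost and the sup norm of the added rates contribute $o(1)$, and the $M_j$ do not increase. So we may assume $\tau_i-t_{i-1}\ge h_0>0$. Next mix with the reference plan, with a small weight $\eta$. This multiplies $M_j$ by $1-\eta$, which gives the condition involving $\kappa$, and the energy is controlled by convexity.

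Finally, take a uniform grid on $[0,T]$ of step $r<h_0/8$. Replace the instant of each narrow visit by an independent uniform point in the central portion, of length $(1-\eta)r$, of its grid interval. Move each wide visit $[\tau^j,t^j]$ backwards by an independent amount, uniform on $[r,2r]$. The resulting plan is regular. By Jensen's inequality, $\int\Phi_j(J_j)$ is multiplied by at most $(1-\eta)^{1-\beta}$, and integrals of the form $\int F(\kappa M_j/\omega_j)$ do not increase. Each instant moves by at most $2r$, so $c$ changes by a uniformly small amount. Let $r\to0$ and $\eta\to0$.
\end{proof}

\begin{proposition}\label{p:sw}
A switching plan $\sigma$ is an equilibrium if and only if it minimizes $\sigma'\mapsto E_0(\sigma')+\int G(s,\rho^\sigma)\,d\sigma'$. If $G$ is monotone, all equilibria have the same $J_j$ for $j\in\cT$. If, in addition, $F$ is strictly convex on its domain, they have the same $M_j$ for $j\in\cW$. If $G$ is strictly monotone, they have the same $\rho$.
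\end{proposition}
\begin{proof}
Let $E_0(\sigma)<\infty$, so that $\lambda_j\in L^\alpha$. Put $\Psi=c+G(\cdot,\rho^\sigma)+\sum_i\lambda_{j_i}(\tau_i)$ and
\[
\tilde E(\sigma')=\int\Psi\,d\sigma'+\sum_{j\in\cW}\int_0^T\omega_jF(M_j'/\omega_j)\,dt.
\]
If the tolls are continuous, Lemma \ref{l:minimax} shows, as in Proposition \ref{p:var}, that $\sigma$ is an equilibrium exactly when it minimizes $\tilde E$. By the convexity of $\Phi_j$, an equilibrium then minimizes $E_0+\int G$.

Conversely, let $\sigma$ minimize $E_0+\int G$. Along segments, differentiate the terms $\int\Phi_j$ and use convexity for the others. This gives
\begin{equation}\label{eq:vi}
\tilde E(\sigma)\le\tilde E(\sigma')\qquad\text{whenever }E_0(\sigma')<\infty.
\end{equation}
Suppose that the agents replace $s$ by a possibly random $s'$, without enlarging any interval $[\tau^j,t^j[$, and that the new plan has finite energy. The same is then true if only the agents in a given Borel set do so, and the $M_j$ do not increase. Hence \eqref{eq:vi} yields
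\begin{equation}\label{eq:kernel}
\Psi(x,s)\le\mathbb E\,\Psi(x,s')\qquad\text{for $\sigma$-a.e. }(x,s).
\end{equation}
Taking for $s'$ the reference schedule, we find that $c$ is essentially bounded. So $\tau_i-t_{i-1}\ge h>0$ almost surely; this is the analogue of the minimal waiting time in \cite{BM}.

Let $\varpi$ be a modulus of continuity of $c+G(\cdot,\rho^\sigma)$ on the set where all these differences are at least $h/2$. Fix $j\in\cT$ and $|e|\le h/2$. Define $s'$ by shifting the visit to $j$ by $e$, whenever it stays in $[0,T]$. The new rate at $j$ is at most $J_j+J_j(\cdot-e)$, and the other rates are unchanged. By \eqref{eq:kernel},
\[
\lambda_j(t)\le\lambda_j(t+e)+\varpi(|e|)
\]
for a.e. $t$ with $J_j(t)>0$ and $t+e\in[0,T]$. Where $J_j(t)=0$ the inequality is trivial. Using both signs of $e$, we see that $\lambda_j$, hence $J_j$, has a continuous representative. The second part of Lemma \ref{l:reg} now extends \eqref{eq:vi} to all switching plans, so $\sigma$ is an equilibrium.

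The uniqueness claims follow from the midpoint argument of Proposition \ref{p:fix}, since each $\Phi_j$ is strictly convex.
\end{proof}

\section{On the limit $\ep\to0$ and the convergence of the equilibria}\label{s:limit}
We prove that $E_\ep$ $\Gamma$-converges to $E_0$, and then pass to the equilibria. Throughout this section $(i)$--$(vi)$ are in force.

\begin{lemma}\label{l:scale}
Let $\eta>0$ and $B=B_R(x_j)$. For small $\ep$ the following hold.
\begin{itemize}
\item[(a)] If $\theta_j>0$, there are $u_j\in C^1_c(B)$ with $0\le u_j\le1$, $u_j=1$ on $K_j^\ep$, $|\supp u_j|=o(\delta)$ and $\limsup\delta^{-1}\|u_j\|^\alpha_{W^{1,\alpha}}\le(1+\eta)/\theta_j$.
\item[(b)] If $\theta_j<\infty$, there are random arcs in $\bar B$, from a uniform point to $K_j^\ep$, with mean length at most $C(d,\alpha)R$ and $\limsup\delta^{\beta-1}\|I_j\|_\beta^\beta\le\theta_j^{\beta-1}$. If $j$ is wide, their endpoint is uniform on $K_j^\ep$.
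\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Lemma \ref{l:trunc} to a competitor with $\|\tilde u\|^\alpha_{W^{1,\alpha}}\le\Cp(K_j^\ep)+\delta^2$. Here $e=O(\delta^{1/\alpha})$, so $e^{\chi\alpha}=o(\delta)$.

For (b), by Lemma \ref{l:flow} it suffices to find measures with $\limsup\delta\Lambda^\alpha\le\theta_j$. If $j$ is wide, the uniform measure has $\delta\Lambda^\alpha=O(\delta^{1-1/\chi})$ by Lemma \ref{l:mu}. Otherwise we use $\Lambda^\alpha=1/\cp_B(K_j^\ep)$. If $\cp_B(K_j^\ep)\le k\delta$ along a subsequence, the Poincar\'e inequality and Lemma \ref{l:trunc} give $\Cp(K_j^\ep)\le(k+o(1))\delta$. Hence $k\ge1/\theta_j$, as required.
\end{proof}

\begin{lemma}\label{l:inf}
If $\sigma^{Q_\ep}\rightharpoonup\sigma$, then $\liminf E_\ep(Q_\ep)\ge E_0(\sigma)$.
\end{lemma}
\begin{proof}
We may assume that the energies are bounded. Fix $k,\eta>0$. For $\theta_j>0$, fix a nonnegative $\varphi_j\in C^1([0,T])$ with $\varphi_j(0)=0$. For $\omega_j<\infty$, fix a nonnegative $\pi_j\in C([0,T])$. Take the functions $u_j$ of Lemma \ref{l:scale}, in small balls around the $x_j$ whose closures are disjoint from each other, from $X$ and from the other points $x_i$. Set $O=\bigcup_j\supp u_j$ and
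\[
g(t,x)=\frac12\sum_j\varphi_j(t)u_j(x),\qquad P=\mathbf 1_O\Big(H(|\nabla g|+k)+\max_j\|\varphi_j'\|_\infty\Big)+\sum_j\pi_j\mathbf 1_{K_j^\ep}.
\]
Let $L_k(v)=\sup_{|\zeta|\le k}\{\zeta\cdot v-L^*(\zeta)\}$, so that $0\le L_k(v)\le\min\{L(v),k|v|\}$. On $O$ we have $L(v)+H(|\nabla g|+k)\ge L_k(v)+|\nabla g||v|$. Outside $O$ the derivatives of $g$ vanish. Hence every strategy of finite action satisfies, for a.e. $t$,
\begin{equation}\label{eq:calib}
L(\dot\gamma)+P(t,\gamma)\ge L_k(\dot\gamma)+\frac12\sum_j\Big|\frac d{dt}\big(\varphi_ju_j(\gamma)\big)\Big|+\sum_j\pi_j\mathbf 1_{K_j^\ep}(\gamma).
\end{equation}

We integrate the three terms in time. The first gives at least $c_k(\gamma(0),s)-o(1)$, uniformly in the strategy, where
\[
c_k(x,s)=\sum_i\sup_{|\zeta|\le k}\big\{\zeta\cdot(x_{j_i}-x_{j_{i-1}})-(\tau_i-t_{i-1})L^*(\zeta)\big\}.
\]
The functions $c_k$ are finite and continuous, and they increase to $c$. If $j$ is visited, $\varphi_ju_j(\gamma)$ goes from $0$ at time $0$ to $\varphi_j(\tau^j)$ at time $\tau^j$. If $\varphi_j(T)=0$, it then returns to $0$. So the $j$-th summand of the second term gives at least $\vartheta_j\varphi_j(\tau^j)$, where $\vartheta_j=1$ if $\varphi_j(T)=0$ and $\vartheta_j=1/2$ otherwise. The $j$-th summand of the third term gives at least $\int_{\tau^j}^{t^j}\pi_j$.

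By \eqref{eq:asym}, $F^*(P)\le(1+\eta)|2\nabla g|^\alpha/(\alpha b)+C$ on $O$, with $C$ independent of $\ep$. Since $|O|=o(\delta)$,
\[
\limsup\frac1\delta\iint F^*(P)\le\sum_{\theta_j>0}\frac{(1+\eta)^2}{\alpha b\theta_j}\int\varphi_j^\alpha+\sum_{\omega_j<\infty}\omega_j\int F^*(\pi_j).
\]
The defect $D(Q_\ep,P)\ge0$ makes sense for this bounded Borel function $P$, and
\[
E_\ep(Q_\ep)-D(Q_\ep,P)=\int\Big[A+\int_0^TP(t,\gamma)\,dt\Big]dQ_\ep-\frac1\delta\iint F^*(P).
\]
Therefore
\begin{multline}\label{eq:lower}
\liminf\big[E_\ep(Q_\ep)-D(Q_\ep,P)\big]\ge\int c_k\,d\sigma+\sum_{\theta_j>0}\Big[\vartheta_j\int\varphi_j\,d\nu_j-\frac{(1+\eta)^2}{\alpha b\theta_j}\int\varphi_j^\alpha\Big]\\
+\sum_{\omega_j<\infty}\int\big[\pi_jM_j-\omega_jF^*(\pi_j)\big].
\end{multline}

Drop $D$ and let $\eta\to0$, $k\to\infty$. Since $\int c\,d\sigma<\infty$, no $\nu_j$ has an atom at $0$. If $\theta_j>0$, taking $\varphi_j$ large at $T$ with small support shows that $\nu_j$ has no atom at $T$. Now take the supremum over $\varphi_j\in C^1_c(]0,T[)$ and over $\pi_j$. For $j\in\cT$ we obtain that $\nu_j$ has a density, and we get the term $\int\Phi_j(J_j)$. For closed $j$ we obtain $\nu_j=0$. For $j\in\cW$ we get $\int\omega_jF(M_j/\omega_j)$. For $\omega_j=0$ we obtain $M_j=0$ a.e., that is, $\tau^j=t^j$ almost surely. Thus $\sigma$ is a switching plan, and the claim follows.
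\end{proof}

\begin{lemma}\label{l:sup}
For every switching plan $\sigma$ of finite energy there are plans $Q_\ep$ such that $\sigma^{Q_\ep}\rightharpoonup\sigma$ and $E_\ep(Q_\ep)\to E_0(\sigma)$.
\end{lemma}
\begin{proof}
By Lemmas \ref{l:reg} and \ref{l:inf} and a diagonal argument, it suffices to bound the upper limit when $\sigma$ is regular. Choose random variables $(Y^\ep,Y,s)$ such that $(Y,s)$ has law $\sigma$, $Y^\ep$ has law $m_0^\ep$, and $\mathbb E|Y^\ep-Y|\to0$. We apply the construction of \S\ref{s:constr} to $(Y^\ep,s)$, so that $\sigma^{Q_\ep}\rightharpoonup\sigma$.

Fix $\eta\in\,]0,1/4[$ and then a small $R$. Put $\ell=\sqrt R$ and take $Z_0$ uniform on $B_R(0)$. Take the arcs of Lemma \ref{l:scale}(b), conditioned to have length at most $\ell$. By Markov's inequality this event has probability at least $1-C\sqrt R\ge1-\eta$. After conditioning we have $\bar D=2/|B_R|$ and
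\begin{equation}\label{eq:arcs}
\|I_j\|_1\le\ell,\qquad\limsup_{\ep\to0}\delta^{\beta-1}\|I_j\|_\beta^\beta\le(1-\eta)^{-\beta}\theta_j^{\beta-1}.
\end{equation}
For wide $j$, the endpoint has density at most $1/((1-\eta)|K_j^\ep|)$.

For narrow $j$, the cells are the intervals where $J_j$ is constant, and $J$ is its value there. For wide $j$ there is one cell, with $\Delta=[0,T]$. In each cell put $y=2\delta JI_j(x)$ and
\[
\sV=\max\{1,(1-\eta)^{-2}\sv(y)\}\quad(j\text{ narrow}),\qquad\sV=\max\{1,\eta^{-2}\sv(y)\}\quad(j\text{ wide}).
\]
The sets $\Delta^\ell\times\bar B_R(x_j)$ are pairwise disjoint. On them, by \eqref{eq:run}, $\delta m^{\rm run}$ is at most $(1-\eta)^2\sn(y)$ in the first case and $\eta^2\sn(y)$ in the second. Below, $o(1)$ refers to $\ep\to0$, and $C_\eta$ does not depend on $\ep$ or $R$.

\emph{Step 1 (the action).} The free motion costs $c(Y^\ep,s)$ up to an error which tends to $0$ with $R$, uniformly. By \eqref{eq:upper}, \eqref{eq:run} and \eqref{eq:arcs}, the runs of a narrow cell cost at most
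\[
(1+C\eta)\frac{|\Delta|}\delta\int\frac{y\,\sv(y)^{a-1}}a\,dx+C_\eta\ell.
\]
For a wide cell the factor $1+C\eta$ becomes $C_\eta$, but $\theta_j=0$. So its runs cost at most $C_\eta\ell+o(1)$, by \eqref{eq:local} and \eqref{eq:arcs}.

\emph{Step 2 (the congestion).} Let $m^{\rm nar}$ and $m^{\rm wid}$ be the parts of $m^{\rm run}$ due to narrow and to wide targets. The densities $m^{\rm nar}$ and $m^{\rm stay}$ have disjoint supports. By convexity,
\[
F(\delta m)\le F\Big(\frac{\delta m^{\rm nar}}{1-\eta}\Big)+F\Big(\frac{\delta m^{\rm stay}}{1-\eta}\Big)+F\Big(\frac{2\delta m^{\rm wid}}\eta\Big)+F\Big(\frac{2\delta m^{\rm free}}\eta\Big).
\]
We integrate each term and divide by $\delta$. The last one gives $o(1)$, because $F(z)=o(z)$ and $\delta\|m^{\rm free}\|_\infty\to0$ by \eqref{eq:free}. The argument of the third one is at most $\sn(y)/2$, and $\iint m^{\rm run}\le2N\ell$. So it gives at most $C_\eta\ell+o(1)$, by \eqref{eq:upper}, \eqref{eq:local} and \eqref{eq:arcs}. The argument of the first one is at most $(1-\eta)\sn(y)$. So each narrow cell gives at most
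\[
(1+\eta)\frac{|\Delta|+2\ell}\delta\int\frac{\sn(y)^q}q\,dx+C_\eta\ell.
\]
In the second term, with $\omega_j^\ep=|K_j^\ep|/\delta$, a wide target gives at most $\omega_j^\ep\int F((1-\eta)^{-2}M_j/\omega_j^\ep)\,dt$. This is $o(1)$ if $\omega_j=\infty$. If $j\in\cW$, it is at most $\omega_j\int F((1-\eta)^{-3}M_j/\omega_j)\,dt$ for small $\ep$, since $\omega\mapsto\omega F(z/\omega)$ is nonincreasing.

Add the two steps and use \eqref{eq:local} and \eqref{eq:arcs}. We obtain
\[
\limsup_{R\to0}\limsup_{\ep\to0}E_\ep(Q_\ep)\le\int c\,d\sigma+(1+C\eta)\sum_{j\in\cT}\int\Phi_j(J_j)+\sum_{j\in\cW}\omega_j\int F\Big(\frac{M_j}{(1-\eta)^3\omega_j}\Big).
\]
As $\eta\to0$ the right-hand side tends to $E_0(\sigma)$, by dominated convergence and the last condition in the definition of a regular plan. A diagonal choice of $\eta$ and $R$ concludes the proof.
\end{proof}

\begin{theorem}\label{th:main}
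Assume $(i)$--$(vi)$.
\begin{itemize}
\item[(a)] For all small $\ep$, the game in $\R^d$ has an equilibrium.
\item[(b)] Let $Q_\ep$ be $\eta_\ep$-equilibria, with $\eta_\ep\to0$. The sequence $\sigma^{Q_\ep}$ is relatively compact, and every limit point $\sigma$ is an equilibrium of the switching game. Along the corresponding subsequence, $E_\ep(Q_\ep)\to E_0(\sigma)$ and $\rho^{Q_\ep}\to\rho^\sigma$ in $L^2$.
\item[(c)] Every equilibrium of the switching game is the limit of $\sigma^{Q_\ep}$ for some sequence as in {\rm(b)}.
\item[(d)] Let $G$ be monotone and $j\in\cT$. For every sequence as in {\rm(b)},
\[
\sum_{p:\,p^j=1}\rho^{Q_\ep}_p(t)\longrightarrow\int_0^tJ_j\qquad\text{uniformly on }[0,T],
\]
where $J_j$ is the unique equilibrium rate. If $G$ is strictly monotone, the whole sequence $\rho^{Q_\ep}$ converges in $L^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{l:sup}, applied to the reference plan, gives plans of finite energy. So (a) follows from Proposition \ref{p:fix}.

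In (b), compactness holds because $X\times\cS$ is compact. If $\sigma^{Q_\ep}\rightharpoonup\sigma$, then $G_\ep:=G(\cdot,\rho^{Q_\ep})$ converges uniformly to $\bar G:=G(\cdot,\rho^\sigma)$. Let $E_0(\sigma')<\infty$, and compare $Q_\ep$, by Proposition \ref{p:var}, with the plans given by Lemma \ref{l:sup} for $\sigma'$. With Lemma \ref{l:inf} we get
\[
E_0(\sigma)\le\liminf E_\ep(Q_\ep)\le\limsup E_\ep(Q_\ep)\le E_0(\sigma')+\int\bar G\,d(\sigma'-\sigma).
\]
So $\sigma$ is an equilibrium by Proposition \ref{p:sw}. The choice $\sigma'=\sigma$ gives the convergence of the energies.

For (c), let $\sigma$ be an equilibrium and take $Q_\ep$ from Lemma \ref{l:sup}. By compactness, Lemma \ref{l:inf} and Proposition \ref{p:sw},
\[
\liminf_{\ep\to0}\ \min_{Q'}\Big\{E_\ep(Q')+\int G_\ep\,dQ'\Big\}\ge E_0(\sigma)+\int\bar G\,d\sigma=\lim_{\ep\to0}\Big\{E_\ep(Q_\ep)+\int G_\ep\,dQ_\ep\Big\}.
\]
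Hence $Q_\ep$ is an $o(1)$-equilibrium, by Proposition \ref{p:var}.

Finally, (d) follows from (b) and the uniqueness in Proposition \ref{p:sw}. The convergence is uniform because the sum is the distribution function of the arrival time at $j$, and its limit is continuous.
\end{proof}

\begin{remark}
Assumption $(v)$ always holds along a subsequence. The proof of Lemma \ref{l:inf} does not use $(vi)$, and it shows that $\inf E_\ep\to\infty$ when $(vi)$ fails. So, under $(i)$--$(iv)$, the theorem describes all the limits with bounded energy.
\end{remark}

\subsection{On the shape of the crowd near the targets}
Let $U_j^\ep$ be the capacitary potential of $K_j^\ep$, that is, the element of least norm in the $W^{1,\alpha}$-closure of the competitors for $\Cp(K_j^\ep)$.

\begin{theorem}\label{th:profile}
Assume $(i)$--$(vi)$, $q<\infty$, $F>0$ on $]0,\infty[$, and $0<\theta_j<\infty$ for all $j$. Let $Q_\ep$ be as in Theorem \ref{th:main}{\rm(b)}, with densities $m_\ep$ and $\sigma^{Q_\ep}\rightharpoonup\sigma$. If $\lambda_j$ are the tolls of $\sigma$, then
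\[
\frac1\delta\iint\Big|\delta m_\ep-(a')^{1-q'}\Big|\frac12\sum_j\lambda_j(t)\nabla U_j^\ep(x)\Big|^{\alpha/q}\Big|^q\,dx\,dt\longrightarrow0.
\]
\end{theorem}
\begin{proof}
Norms on $[0,T]\times\R^d$ are taken with respect to the measure $\delta^{-1}dx\,dt$. The functions $z_\ep=\delta m_\ep$ are bounded in $L^1\cap L^q$. We call a quantity \emph{small} if its upper limit as $\ep\to0$ tends to $0$ as $\eta\to0$.

In the proof of Lemma \ref{l:inf}, choose $\pi_j=0$, $\varphi_j\in C^1_c(]0,T[)$ with $\|\varphi_j-\lambda_j\|_{L^\alpha(0,T)}\le\eta$, and $k$ with $\int(c-c_k)\,d\sigma\le\eta$. The right-hand side of \eqref{eq:lower} is then $E_0(\sigma)+O(\eta)$. Since $E_\ep(Q_\ep)\to E_0(\sigma)$, the defect $D(Q_\ep,P)$ is small.

Outside $O$ we have $P=0$, so the integrand of the defect is $F(z_\ep)$. For every $\vartheta>0$ we have $z^q\le\vartheta z+C_\vartheta F(z)$. Hence $\|z_\ep\mathbf 1_{O^c}\|_q$ is small.

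The set $[0,T]\times O$ has vanishing measure. On it we may therefore replace $F$, $F^*$ and $H$ by the powers to which they are asymptotic. With $\hat P=|\nabla g|^{a'}/a'$, we find that $\|P-\hat P\|_{q'}\to0$ and that
\[
\frac1\delta\iint_{[0,T]\times O}\Big[\frac{z_\ep^q}q+\frac{\hat P^{q'}}{q'}-z_\ep\hat P\Big]
\]
is small. The norms $\|z_\ep\|_q$ and $\|\hat P\|_{q'}$ are bounded, for small $\ep$, independently of $\eta$. By the uniform convexity of $L^q$, and the previous paragraph, $\|z_\ep-\hat P^{q'-1}\|_q$ is small. Here $\hat P^{q'-1}=(a')^{1-q'}|\nabla g|^{\alpha/q}$.

Finally, $u_j$ is a competitor for $\Cp(K_j^\ep)$ which is optimal up to a factor $1+\eta+o(1)$. By the uniform convexity of $W^{1,\alpha}$, the norm $\|\nabla g-\frac12\sum_j\lambda_j\nabla U_j^\ep\|_\alpha$ is small. The map $f\mapsto|f|^{\alpha/q}$ from $L^\alpha$ to $L^q$ is uniformly continuous on bounded sets. So the quantity in the statement is small, and it does not depend on $\eta$.
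\end{proof}

\appendix
\section{On the exchange of prices and plans}\label{a:minimax}
The following is a standard form of the minimax theorem.
\begin{lemma}\label{l:minimax}
Let $\Omega$ be a Polish space, $e:\Omega\to X$ a continuous map, and $\Pi$ the set of probabilities $Q$ on $\Omega$ with $e_\#Q=m_0$. Let $\Psi:\Omega\to\,]-\infty,\infty]$ have compact sublevel sets, and let $\inf_{e^{-1}(x)}\Psi$ be bounded on $X$. For $P$ in a convex set, let $\Psi_P=\Psi+f_P$, with $f_P$ bounded, continuous and affine in $P$. Let $\Theta(P)$ be finite and convex. Then, with $V_P(x)=\min_{e^{-1}(x)}\Psi_P$,
\[
\inf_{Q\in\Pi}\sup_P\Big\{\int\Psi_P\,dQ-\Theta(P)\Big\}=\sup_P\Big\{\int V_P\,dm_0-\Theta(P)\Big\}.
\]
\end{lemma}
\begin{proof}
Denote the first expression in braces by $\Gamma(Q,P)$. By measurable selection, $\inf_Q\int\Psi_P\,dQ=\int V_P\,dm_0$, and the inequality $\ge$ follows. Let $r$ be smaller than the left-hand side. The compact sets $\{Q:\Gamma(Q,P)\le r\}$ have empty intersection. So there are $P_1,\dots,P_k$ with $\max_i\Gamma(Q,P_i)>r$ for all $Q$. Separate the convex set $\{(\Gamma(Q,P_i))_i:\int\Psi\,dQ<\infty\}$ from $]-\infty,r[^k$. This gives convex weights $w_i$ with $\sum_iw_i\Gamma(Q,P_i)\ge r$ for all $Q$. By concavity, $\inf_Q\Gamma(Q,\sum_iw_iP_i)\ge r$.
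\end{proof}

\section{On the critical scales and the multivalued switching instants}
\begin{example}
If $\alpha>d$, points have positive capacity. Then $\theta_j=0$ for every shrinking target, and only the volume matters. If $\alpha<d$ and $K_j^\ep=x_j+\ep K$, scaling gives $\Cp(K_j^\ep)=\ep^{d-\alpha}(c_K+o(1))$, where $c_K$ is the homogeneous capacity of $K$. When $c_K>0$, a toll appears for $\delta$ of order $\ep^{d-\alpha}$. For quadratic $L$ in $\R^3$, this case corresponds to $q>3$.

In the plane, with $a=2$ and $q=\infty$, we have $\alpha=\beta=2$ and $b=4$. A disc of radius $\ep$ has capacity asymptotic to $2\pi/|\log\ep|$, so
\[
\omega_j=\lim\frac{\pi\ep^2}\delta,\qquad\theta_j=\lim\frac{\delta|\log\ep|}{2\pi},\qquad\lambda_j=4\theta_jJ_j.
\]
Between the two critical sizes, a disc can be touched for free, but no positive fraction of the crowd can stay on it.
\end{example}

\begin{example}
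In the same planar setting, take $L(v)=|v|^2/2$, $G=0$, and one mandatory target with $0<\theta<\infty$. Let $m_0$ be a Dirac mass at distance $1$ from it. The equilibrium condition is $\frac1{2\tau}+4\theta J(\tau)\ge V$, with equality where $J>0$. Hence
\[
J(\tau)=\frac1{4\theta}\Big(V-\frac1{2\tau}\Big)_+,
\]
and $V$ is determined by $\int_0^TJ=1$. All the agents decide at $t=0$, and their optimal switching instants fill the interval $[\frac1{2V},T]$. So the multivalued switching instants, which are excluded by hypothesis in the existence theorem for exact equilibria in \cite{BM}, already arise from the simplest visiting problem with a toll.
\end{example}

\end{document}
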